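# Asymptotic normality in functional ψ-regression under ergodicity alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the ψ-regression function at a point of a semi-metric space from a stationary ergodic sample with martingale difference scores. Known central limit theorems for this problem restrict the conditional small-ball probabilities of the covariates. We construct a reweighted kernel M-estimator that is asymptotically normal for every stationary ergodic design whose support contains the point. On regular designs it is asymptotically at least as precise as the ordinary kernel estimator. We also prove the asymptotic normality of the ordinary estimator under weaker conditions than before, and show that ergodicity alone does not suffice for it.

**Keywords:** Functional data, ergodic process, robust regression, predictable weights, recurrence.

## 1 Introduction

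Kernel smoothing is a standard way to regress a real response on a curve (Ferraty and Vieu, 2006). Its robust version was introduced by Azzedine et al. (2008). Attouch et al. (2009, 2010) found its limit law for independent and for mixing observations.

Laïb and Louani (2010) replaced mixing by ergodicity and a martingale condition on the errors. They also assumed an asymptotic factorization of the conditional small-ball probabilities. Benziadi, Gheriballah and Laksaci (2016), cited below as BGL, stated a central limit theorem for ψ-regression under a law of large numbers for these probabilities. Related theorems treat censored quantiles (Chaouch and Khardani, 2013), an unknown scale (Attouch et al., 2019), functional responses (Krebs, 2018), continuous time (Chaouch and Laïb, 2021) and conditional empirical processes (Souddi et al., 2021). To our knowledge, all of them keep a condition of this type.

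Without such a condition, less is known. Yakowitz et al. (1999) estimate Lipschitz regression functions consistently for all ergodic sequences, whereas partitioning estimates can be inconsistent (Györfi et al., 1998). Delattre and Gaïffas (2011) bound the error under martingale noise by a random rate. None of these results gives a limit law.

Our aim is a central limit theorem in which the design is only assumed stationary and ergodic, with the target point in its support.

- Theorem 1 gives it for a reweighted kernel estimator that uses no auxiliary randomization. Compared with BGL, we remove the conditions on conditional small-ball probabilities, the limit condition on marginal small-ball ratios, the lower bound on the bandwidth and the continuity of the score. One moment of order above two replaces moments of all orders.
- Theorem 2 bounds the precision of this estimator. On regular designs nothing is lost to first order.
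- Theorems 3 and 4 weaken the conditions for the ordinary kernel estimator.
- Theorem 5 shows that the ordinary estimator cannot satisfy Theorem 1. Its example also contradicts the main theorem of BGL as printed.

We use several known ideas. Fixing the quadratic variation of a martingale by stopping is due to Lai and Siegmund (1983); see Arkoun (2010) for kernel estimators. Spending a unit of variance through predictable weights is the stick-breaking device of Hadad et al. (2021). In that paper, and in the M-estimation theory of Leiner et al. (2026), the conditional law of the design is known. Here it is unknown, and the process may stop visiting a chosen ball before the variance has been spent. We resolve this with a recurrence bound in the spirit of Kac (1947) and Wyner and Ziv (1989), applied to a data-driven radius.

Section 2 defines the estimators and Section 3 lists the hypotheses. Section 4 contains the results, Section 5 special cases and Section 6 applications. The remaining proofs are in the Appendix.

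## 2 The ψ-regression model and its estimates

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be strictly stationary with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. We observe the indices $1,\dots,n$. Fix $x\in\mathcal F$ and a Borel score $\psi(y,t)$, nonincreasing in $t$, which may depend on $x$. The target $\theta$ solves $\Psi(x,\theta)=0$, where
$$\Psi(z,t)=\mathbb E[\psi(Y_1,t)\mid X_1=z].$$
A *zero* of a nonincreasing function is a point to the left of which it is nonnegative and to the right of which it is nonpositive.

For a kernel $K$ and a bandwidth $h=h_n$, put
$$D_i=d(x,X_i),\qquad K_i=K(D_i/h),\qquad S_i=\sum_{j=1}^iK_j^2 .$$
All the $S_i$ are computed with the bandwidth $h_n$. The ordinary estimator $\hat\theta$ is a zero of $\sum_{i=1}^nK_i\psi(Y_i,\cdot)$.

The new estimator uses a sequence $\delta_n\to0$ and positive radii $\infty=\rho_1\ge\rho_2\ge\cdots\to0$. Set
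$$n'=n-\lceil\delta_nn\rceil,\qquad m=\lfloor\delta_n^2n/\log n\rfloor .$$
We define weights $w_i\ge0$ in two stages, writing $V_i=\sum_{j=1}^iw_j^2$.

*First stage.* For $i\le n'$, with $0/0=0$,
$$w_i^2=\min\Big\{a_i,\ \delta_n,\ \frac in-V_{i-1}\Big\},\qquad a_i=\frac in\,\frac{K_i^2}{S_i}.\tag{1}$$
Here $a_i$ is a running estimate of $K_i^2/S_n$, and the third term ensures that $V_i\le i/n$.

*Second stage.* For a block $I$ of $m$ consecutive indices, let $\kappa(I)$ be the largest $k\in\{1,2,4,\dots\}$ such that at least $k$ indices of $I$ satisfy $D_i<\rho_k$. Put $\hat k=\kappa(\{n'-m+1,\dots,n'\})$. For $n'<i\le n$, set
$$w_i^2=(1-V_{n'})/\hat k\tag{2}$$
if $i$ is among the first $\hat k$ indices after $n'$ with $D_i<\rho_{\hat k}$, and set $w_i=0$ otherwise.

The reweighted estimator $\tilde\theta$ is a zero of
$$G(t)=\sum_{i=1}^nw_i\psi(Y_i,t).$$

## 3 Notation, hypotheses and comments

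Let $\phi(r)=\mathbb P(D_1<r)$. Let $\mathfrak F_i$ be generated by $(X_j,Y_j)_{j\le i}$, and $\mathfrak G_i$ by $\mathfrak F_i$ and $X_{i+1}$. The letter $C$ denotes finite constants. Limits of random variables are in probability unless stated otherwise.

**(H1)** The process is ergodic, and $\phi(r)>0$ for all $r>0$.

**(H2)** There are $r_0>0$ and $p\in(2,4]$ such that, for $|t-\theta|\le r_0$, almost surely on $\{D_i\le r_0\}$,
$$\mathbb E[\psi(Y_i,t)\mid\mathfrak G_{i-1}]=\Psi(X_i,t),\qquad \mathbb E[\psi^2(Y_i,\theta)\mid\mathfrak G_{i-1}]=\lambda(X_i),$$
and $\mathbb E[|\psi(Y_i,t)|^p\mid\mathfrak G_{i-1}]\le C$. The function $\lambda$ is continuous and positive at $x$.

**(H3)** There are $\Gamma>0$ and a nondecreasing $\omega\ge0$ with $\omega(0+)=0$ such that $|\Psi(z,\theta)|\le\omega(d(x,z))$ near $x$ and, as $(z,t)\to(x,\theta)$,
$$\Psi(z,t)-\Psi(z,\theta)=-\Gamma(t-\theta)+o\big(|t-\theta|+\omega(d(x,z))\big).$$

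**(H4)** $K$ is Borel, takes values in $[0,1]$ and vanishes on $[1,\infty)$. Also $h_n\to0$.

**(H5)** $m\to\infty$, and $\sqrt k\,\omega(\rho_k)\to0$ as $k\to\infty$.

*Comments on the hypotheses.* Only (H1) concerns the law of the design. Condition (H2) is the usual martingale assumption. BGL impose it for all powers $j\ge2$ and also use it for $j=1$.

Condition (H3) follows from their assumptions. Indeed, suppose that $\Psi(\cdot,t)$ is continuous at $x$ for $t$ near $\theta$, and that $\Psi(x,\cdot)$ is $C^1$ with derivative $-\Gamma<0$ at $\theta$. By monotonicity, $\Psi(z,\cdot)\to\Psi(x,\cdot)$ uniformly near $\theta$, with some modulus $\omega_0$. One can then take $\omega=\sqrt{\omega_0}$.

Conditions (H4) and (H5) concern tuning. The choice $\rho_k=e^{-k}$ for $k\ge2$ works for every Hölder modulus.

We write
$$\sigma^2=\frac{\lambda(x)}{\Gamma^2},\qquad N_n=\#\{1\le i\le n:K_i>0\},\qquad b_n=\omega(h)\sqrt{\mathbb EN_n}\le\omega(h)\sqrt{n\phi(h)}.$$
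The normalizations and bias terms of the two estimators are
$$W=\sum w_i,\quad B=\frac{\sum w_i\Psi(X_i,\theta)}{\Gamma W},\qquad\quad \hat W=\frac{\sum K_i}{\sqrt{S_n}},\quad\hat B=\frac{\sum K_i\Psi(X_i,\theta)}{\Gamma\sum K_i}.$$
Unmarked sums run over $1\le i\le n$. Both $W$ and $\hat W$ are observable.

## 4 Results

All the limit theorems below remain valid along subsequences, with the same proofs.

**Theorem 1.** *Under (H1)–(H5), $\tilde\theta$ exists with probability tending to one, $\tilde\theta\to\theta$, $W\to\infty$, and*
$$\frac W\sigma(\tilde\theta-\theta-B)=Z_n+o_P(1+b_n),\qquad Z_n\xrightarrow{\mathcal D}\mathcal N(0,1).\tag{3}$$
*In particular, the left side is asymptotically standard normal when $b_n=O(1)$.*

The term $o_P(b_n)$ corresponds to the unspecified $o(h)$ in the bias of BGL.

**Corollary 1.** *If also $b_n\to0$, then $W(\tilde\theta-\theta)/\sigma\xrightarrow{\mathcal D}\mathcal N(0,1)$. For $\omega(r)=Cr$, it suffices that $nh^2\phi(h)\to0$.*

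The next theorem gives the size of $W$.

**Theorem 2.** *Assume (H1)–(H5).*

*(a) For all large $n$, $\mathbb P(W^2\ge\delta_n\hat k)\ge1-2\delta_n$.*

*(b) If $\delta_n\mathbb ES_n\to\infty$ and $\mathbb ES_n=O_P(S_{\lfloor tn\rfloor})$ for some $t<1/2$, then $\mathbb ES_n=O_P(W^2)$.*

*(c) Suppose that $\delta_nS_n\to\infty$, $N_n=O_P(S_n)$, $b_n=O(1)$, and $S_{\lfloor tn\rfloor}/S_n\to t$ for all $t\in(0,1)$. Then*
$$W(\tilde\theta-\theta)=\hat W(\hat\theta-\theta)+o_P(1)\qquad\text{and}\qquad W\ge(1-o_P(1))\hat W .$$

In the setting of BGL, $\mathbb ES_n$ has the order of $n\phi(h)$. Part (b) therefore gives their rate without any law of large numbers. Section 6.2 compares part (a) with a lower bound valid for every design.

We now turn to the ordinary estimator.

**Theorem 3.** *Assume (H2)–(H4), $S_n\to\infty$, and one of the conditions*
$$\text{(C1)}\quad S_n/\mathbb ES_n\to1,\qquad\qquad\text{(C2)}\quad S_{\lfloor n/2\rfloor}/S_n\to1/2 .$$
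*Then the conclusions of Theorem 1 and Corollary 1 hold for $(\hat\theta,\hat W,\hat B)$.*

Condition (C1) is the stability condition of Lai and Wei (1982). Condition (C2) only compares the two halves of the sample, and does not require $S_n$ to have a deterministic order. When $S_n$ has the order of its mean, (C2) is almost automatic.

**Theorem 4.** *Assume (H2) and (H3), with $K$ as in (H4). Let $h_n=H(n^\alpha)$, where $H$ is positive, Borel and tends to zero at infinity. For Lebesgue-almost every $\alpha>0$, there is a set of integers of logarithmic density one with the following property. Along any sequence in this set for which $\mathbb ES_n\to\infty$ and $\mathbb ES_n=O_P(S_n)$, condition (C2) and the conclusions of Theorem 3 hold.*

Exceptions do occur, for any prescribed bandwidths.

**Theorem 5.** *Assume (H4), $\int_0^1K^2>0$ and $nh_n\to\infty$. Let $c>0$, $\varepsilon\in(0,1)$, $\mathcal F=[0,1]$, $x=0$ and $\psi(y,t)=y-t$. There is a stationary ergodic process with the following properties.*

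*(i) $Y_i$ is a uniform random sign independent of $\mathfrak G_{i-1}$. Thus $\theta=0$, $\sigma=1$, and one may take $\omega=0$.*

*(ii) $\phi(r)\sim r$ as $r\to0$. Given $\mathfrak F_{i-1}$, the variable $X_i$ has a uniformly bounded density and charges every ball centred at $x$.*

*(iii) Along a subsequence, $nh_n=O_P(S_{\lfloor n/3\rfloor})$ and $\liminf\mathbb P(\hat W\hat\theta>c)\ge1-\varepsilon$.*

*Remark.* Hypothesis (H1)(ii) of BGL asks that
$$\frac1{n\phi(r)}\sum\mathbb P(D_i<r\mid\mathfrak F_{i-1})\to1\tag{4}$$
for each fixed $r$. This always holds, by the ergodic theorem and the law of large numbers for bounded martingale differences. With a smooth decreasing kernel and $h_n=n^{-1/2}$, the process of Theorem 5 meets all their hypotheses. Their theorem would give $\mathbb P(\hat\theta>0)\to1/2$, which contradicts (iii) for $\varepsilon<1/2$. Their proof uses (4) at the moving radii $r=uh_n$, which is a real restriction. On the same process and subsequence, $\tilde\theta$ is asymptotically normal with $\sqrt{nh_n}=O_P(W)$, provided $\delta_nnh_n\to\infty$.

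**Proof of Theorem 1 and Corollary 1.** Call an array of nonnegative weights *admissible* if $w_i$ is $\mathfrak G_{i-1}$-measurable, $\sum w_i^2\le1$, and
$$\sum w_i^2\to1,\qquad\max_iw_i\to0,\qquad\max\{D_i:w_i>0\}\to0 .$$
For any such array define $G$, $W$ and $B$ as above, and put
$$M=\sum w_i\big(\psi(Y_i,\theta)-\Psi(X_i,\theta)\big),\qquad\Omega=\sum w_i\,\omega(D_i).$$
We use three lemmas.

**Lemma 1.** *Under (H1), (H4) and (H5), the weights (1)–(2) are admissible, and $\Omega=O_P(b_n)+o_P(1)$. For large $n$, the second stage finds $\hat k$ indices with probability at least $1-2\delta_n$.*

**Lemma 2.** *Under (H2) and (H3), $M\xrightarrow{\mathcal D}\mathcal N(0,\lambda(x))$ for every admissible array. If $w$ and $v$ are admissible and $\sum(w_i-v_i)^2\to0$, then $M(w)-M(v)\to0$.*

**Lemma 3.** *Under (H2) and (H3), for every admissible array and all random variables $T_n\to\theta$,*
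$$G(T_n)=G(\theta)-\Gamma W(T_n-\theta)+o_P\big(1+\Omega+W|T_n-\theta|\big).$$

Take any admissible array. Then $W\ge\sum w_i^2/\max w_i\to\infty$, $\Omega/W\to0$ and $G(\theta)=O_P(1+\Omega)$. Given $c_n=O_P(1)$ and $\varepsilon>0$, the points
$$T_n^\pm=\theta+\frac{G(\theta)-c_n\pm\varepsilon(1+\Omega)}{\Gamma W}$$
tend to $\theta$. Lemma 3 gives
$$G(T_n^\pm)-c_n=(\mp\varepsilon+o_P(1))(1+\Omega).$$
With probability tending to one, $G-c_n$ therefore has a zero, and all its zeros lie in $[T_n^-,T_n^+]$. Since $\varepsilon$ is arbitrary, every zero $t_n$ is consistent and satisfies
$$\Gamma W(t_n-\theta)=G(\theta)-c_n+o_P(1+\Omega).\tag{5}$$
Now take $c_n=0$ and note that $G(\theta)=M+\Gamma WB$. Lemmas 1 and 2 give (3), with $Z_n=M/\sqrt{\lambda(x)}$. The corollary follows because $\Gamma W|B|\le\Omega$ with probability tending to one. ∎

## 5 Some special cases

**(i) Regular ergodic designs.** Let $K$ be continuous and nonincreasing on $[0,1)$. For $j=1,2$, write $K_i^j=\int\mathbb 1\{D_i<uh\}\,\mu_j(du)$, with $\mu_j$ a finite measure on $(0,1]$. Suppose, as in BGL, that
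$$n\phi(h)\to\infty,\qquad\phi(uh)/\phi(h)\to\tau_x(u),\qquad\beta_j=\int\tau_x\,d\mu_j>0 .$$
Suppose also that (4) holds at $r=uh_n$ for each $u\in(0,1]$.

The variables in (4) are nonnegative with mean one, so they converge in $L^1$. Moreover, $\sum(K_i^j-\mathbb E[K_i^j\mid\mathfrak F_{i-1}])$ has variance at most $n\phi(h)$. Integrating over $u$ gives
$$\sum K_i^j=n\phi(h)(\beta_j+o_P(1)).$$
Hence (C1) holds and $\hat W^2\sim n\phi(h)\beta_1^2/\beta_2$. Theorem 3 thus recovers the normalization of BGL.

If the same convergence holds for the first $\lfloor tn\rfloor$ observations for every $t$, then Theorem 2(c) applies whenever $\delta_nn\phi(h)\to\infty$ and $b_n=O(1)$.

**(ii) Independent data.** Here (4) holds at all radii. Keep the other assumptions of (i), let $\omega(r)=Cr$, and suppose that $\Phi(s)=\mathbb E[\Psi(X_1,\theta)\mid D_1=s]$ is differentiable at $0$. Chebyshev's inequality gives
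$$\hat B=\frac{h\,\Phi'(0)\beta_0}{\Gamma\beta_1}+o_P(h),\qquad\beta_0=\lim\frac{\mathbb E[K_1D_1]}{h\phi(h)}.$$
The factor $1/\Gamma$ is absent from the formula of BGL. It is needed because rescaling $\psi$ does not change $\hat\theta$.

**(iii) The uniform kernel.** Let $K=\mathbb 1_{[0,1)}$, and fix an ergodic design with $n\phi(h)\to\infty$ and $\mathbb P(N_n>0)\to1$. Then (C1) is necessary and sufficient for
$$\sqrt{n\phi(h)}\,(\hat\theta-\theta-\hat B)/\sigma\xrightarrow{\mathcal D}\mathcal N(0,1)$$
to hold for all responses satisfying (H1)–(H3) with $b_n=O(1)$.

Sufficiency is Theorem 3. For necessity, take $\psi=y-t$ and i.i.d. standard normal responses independent of the design. The characteristic function of the statistic is $\mathbb E\exp\{-u^2n\phi(h)/(2N_n)\}+o(1)$. The continuity theorem for Laplace transforms then forces $n\phi(h)/N_n\to1$.

**(iv) Conditional quantiles.** Let $\psi(y,t)=\mathbb 1\{y>t\}-(1-\alpha)$, and let $Y_i$ be conditionally independent of $\mathfrak F_{i-1}$ given $X_i$. Suppose that the conditional density $f(t\mid z)$ is jointly continuous and positive at $z=x$, $t=\theta$, and that $\mathbb P(Y_1\le\theta\mid X_1=\cdot)$ is continuous at $x$. Then (H2) and (H3) hold, with $\sigma^2=\alpha(1-\alpha)/f(\theta\mid x)^2$. The continuity assumption of BGL excludes this score.

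## 6 Some applications

### 6.1 Confidence intervals

Let $z_\zeta$ be the standard normal quantile of order $1-\zeta/2$. Define
$$\hat\lambda=\sum w_i^2\psi^2(Y_i,\tilde\theta),\qquad\mathcal I_n=\{t:|G(t)|\le z_\zeta\hat\lambda^{1/2}\}.$$
The set $\mathcal I_n$ is an interval, and it needs no estimate of $\Gamma$.

**Proposition 1.** *Under the hypotheses of Corollary 1, $\mathbb P(\theta\in\mathcal I_n)\to1-\zeta$. The length of $\mathcal I_n$ is $(2z_\zeta\sigma+o_P(1))/W$.*

The choice $K\equiv0$ is allowed. It removes the first stage and gives $b_n=0$. Together with $\rho_k=e^{-k}$, it gives one fixed procedure with asymptotically exact coverage for every process satisfying (H1)–(H3) with a Hölder modulus.

### 6.2 Precision on an arbitrary design

Consider $Y_i=f(X_i)+e_i$, where $f$ is 1-Lipschitz and the $e_i$ are i.i.d. standard normal, independent of a design satisfying (H1). Take $\psi=y-t$ and $b_n=O(1)$. For $k\ge2$, take $\rho_k=1/(\ell_k\sqrt k)$ with $1\le\ell_k\uparrow\infty$. Given $\varepsilon\in(0,1)$, let $k^*$ be the smallest power of two with $\mathbb P(\hat k\le k^*)\ge\varepsilon$.

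**Proposition 2.** *Under (H4) and (H5), uniformly in $f$,*
$$\mathbb P_f\Big(|\tilde\theta-f(x)|\le C_\varepsilon/\sqrt{\delta_nk^*}\Big)\ge1-2\varepsilon-o(1).$$
*For large $n$, every estimator $T$ based on $m$ consecutive observations satisfies*
$$\sup_f\mathbb P_f\Big(|T-f(x)|\ge1/(3\ell_n\sqrt{k^*})\Big)\ge\varepsilon/4 .$$

The ratio $\ell_n/\sqrt{\delta_n}$ may grow arbitrarily slowly. Up to this factor, $\tilde\theta$ attains, for each design, the minimax accuracy available from $\delta_n^2n/\log n$ observations. We do not know whether this logarithm can be removed.

## 7 Appendix

**Proof of Lemma 1.** Each $w_i$ depends only on $X_1,\dots,X_i$, and $V_n\le1$ by construction. Let $I_j=\{n'+(j-1)m+1,\dots,n'+jm\}$, so that $\hat k=\kappa(I_0)$, and let $J=\lfloor(n-n')/m\rfloor$. If $\kappa(I_j)=\hat k$ for some $1\le j\le J$, then the second stage finds $\hat k$ indices, and $V_n=1$.

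For fixed $k$, the events
$$\{\kappa(I_l)=k,\ \kappa(I_{l+j})\ne k\text{ for }1\le j\le J\},\qquad l=0,\dots,J,$$
are disjoint. By stationarity they have the same probability, which is therefore at most $1/(J+1)$. There are at most $1+\log_2m$ values of $k$, and $J+1\ge(\log n)/\delta_n$. For large $n$, the probability of failure is thus at most
$$\frac{(1+\log_2m)\,\delta_n}{\log n}\le2\delta_n .$$

For a fixed power of two $k$, we have $\phi(\rho_k)>0$ and $m\to\infty$. The ergodic theorem gives $\mathbb P(\hat k\ge k)\to1$, so $\hat k\to\infty$. Consequently
$$\max w_i^2\le\max(\delta_n,1/\hat k)\to0,\qquad\max\{D_i:w_i>0\}\le\max(h,\rho_{\hat k})\to0 .$$
Applying Cauchy–Schwarz in each stage gives
$$\Omega\le\omega(h)\sqrt{N_n}+\hat k^{1/2}\,\omega(\rho_{\hat k})=O_P(b_n)+o_P(1).\qquad∎$$

*Localization.* For an admissible array, choose constants $r_n\to0$ slowly enough that replacing $w_i$ by $w_i\mathbb 1\{w_i\le r_n,\ D_i\le r_n\}$ changes the array with probability tending to zero. The new array is admissible. We make this replacement in the proofs of Lemmas 2 and 3 and of Proposition 1, where only indices with $D_i\le r_n$ then matter.

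**Proof of Lemma 2.** We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it). Suppose that the conditional variances of a square-integrable martingale difference array sum to $v+o_P(1)$, with $v$ constant. Suppose also that its conditional absolute moments of some order $p>2$ sum to $o_P(1)$. Then its row sums converge in law to $\mathcal N(0,v)$.

For $M$, the first sum is $\sum w_i^2(\lambda(X_i)-\Psi^2(X_i,\theta))\to\lambda(x)$. The second is at most $Cr_n^{p-2}$. This proves the first assertion. For the second,
$$\mathbb E(M(w)-M(v))^2\le C\,\mathbb E\sum(w_i-v_i)^2\to0$$
by bounded convergence. ∎

**Proof of Lemma 3.** Since $W$ may have no deterministic order, we work at all scales at once. Put $\omega_i=\omega(D_i)$. Choose constants $s_n\to0$ with $s_n\ge\omega(r_n)^2$ and $\mathbb P(2|T_n-\theta|\le s_n)\to1$. Let
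$$\Delta_i(s)=\psi(Y_i,\theta+s)-\psi(Y_i,\theta).$$
A bar denotes conditional expectation given $\mathfrak G_{i-1}$. By (H2) and (H3), there are constants $\varepsilon_n\to0$ such that
$$|\bar\Delta_i(s)+\Gamma s|\le\varepsilon_n(|s|+\omega_i),\qquad|s|\le s_n.\tag{6}$$
By monotonicity $\Delta_i(s)$ has constant sign, so its conditional absolute mean is $|\bar\Delta_i(s)|$. Hölder's inequality between the orders $1$ and $p$ gives
$$\mathbb E[\Delta_i(s)^2\mid\mathfrak G_{i-1}]\le C(|s|+\omega_i)^\gamma,\qquad\gamma=\frac{p-2}{p-1}.\tag{7}$$

Fix $\varepsilon\in(0,1)$. Let $\mathcal T_n$ be the set of points $\pm(1+\varepsilon)^{-l}$, $l\in\mathbb N$, that lie in $[-s_n,s_n]$. For $s\in\mathcal T_n$, split $\sum w_i(\Delta_i(s)-\bar\Delta_i(s))$ into two parts.

The part with $\omega_i^2\le|s|$ is a martingale sum. By (7), its second moment is at most $C|s|^{\gamma/2}$. These bounds sum over $\mathcal T_n$ to $o(1)$, so this part tends to zero uniformly on $\mathcal T_n$.

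For the other part, let $t_i$ be the largest positive point of $\mathcal T_n$ below $\omega_i^2$, with $t_i=0$ if $\omega_i=0$. This variable is $\mathfrak G_{i-1}$-measurable and takes countably many values, so (6) and (7) apply at $\pm t_i$. Put $R_i=\Delta_i(-t_i)-\Delta_i(t_i)$. If $s\in\mathcal T_n$ and $|s|<\omega_i^2$, then $|\Delta_i(s)|\le R_i$. The second part is therefore bounded, uniformly in $s$, by
$$\sum w_i(R_i+\bar R_i)=2\sum w_i\bar R_i+\sum w_i(R_i-\bar R_i).$$
By (6), $\bar R_i\le o(1)\,\omega_i$ uniformly in $i$. By (7), the last sum has second moment at most $C\omega(r_n)^\gamma$. The bound is thus $o_P(1+\Omega)$.

Combining the two parts with (6), we obtain
$$\sup_{s\in\mathcal T_n}\frac{|G(\theta+s)-G(\theta)+\Gamma Ws|}{1+\Omega+W|s|}\to0 .$$
Every $s$ with $0<|s|\le s_n/2$ lies between two points of $\mathcal T_n$ that are within $\varepsilon|s|$ of it. Since $G$ is monotone, the same supremum over all $|s|\le s_n/2$ is at most $\Gamma\varepsilon+o_P(1)$. Let $\varepsilon\to0$. ∎

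**Proof of Theorem 3.** We first find an $\mathfrak F_0$-measurable $A_n$ with $S_n/A_n\to1$. Under (C1), take $A_n=\mathbb ES_n$.

Under (C2), let $\nu=\lfloor n/2\rfloor$. Since $0\le S_n-S_{2\nu}\le1$ and $S_n\to\infty$, we have $(S_{2\nu}-S_\nu)/S_\nu\to1$. Shifting time by $\nu$ gives, by stationarity,
$$S_\nu\Big/\sum_{-\nu<i\le0}K_i^2\to1 .$$
So we may take $A_n=1+2\sum_{-\nu<i\le0}K_i^2$.

After multiplying $A_n$ by constants that decrease slowly to one, we also have $\mathbb P(S_n\le A_n)\to1$. The weights
$$v_i=K_iA_n^{-1/2}\,\mathbb 1\{S_i\le A_n\}\tag{8}$$
are then admissible, and their $\Omega$ is at most $\omega(h)\sqrt{N_n}$. With probability tending to one, $v_i=g_nK_i/\sqrt{S_n}$ for all $i$, where $g_n=\sqrt{S_n/A_n}\to1$. On this event they define the estimator $\hat\theta$, with normalization $g_n\hat W$ and bias $\hat B$. Apply (5) and Lemma 2. ∎

**Proof of Theorem 2.** (a) We have $1-V_{n'}\ge1-n'/n\ge\delta_n$. When the second stage finds $\hat k$ indices, its weights sum to at least $(\delta_n\hat k)^{1/2}$. Apply Lemma 1.

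(b) Put $i_1=\lfloor tn\rfloor$ and $i_2=n'-i_1$. For $\varepsilon<1-2t$ and large $n$, we have $i_2-i_1\ge\varepsilon n$. Consider the event
$$S_{i_1}\ge\varepsilon S_n,\qquad S_{n'}-S_{i_2}\ge\varepsilon S_n,\qquad S_n\ge\varepsilon\,\mathbb ES_n .$$
The variable $S_{n'}-S_{i_2}$ has the law of $S_{i_1}$, and $S_n=O_P(\mathbb ES_n)$. So the lower limit of the probability of this event tends to one as $\varepsilon\to0$.

On this event, for large $n$ and $i_1<i\le n'$,
$$w_i^2\le a_i\le\frac1{\varepsilon S_n}\le\delta_n .$$
If $w_j^2<a_j$ for some $j\in(i_2,n']$, then $V_j=j/n$, and so $V_j-V_{i_1}\ge\varepsilon$. Otherwise $V_{n'}-V_{i_2}=\sum_{i_2<i\le n'}a_i\ge\varepsilon^2$. In both cases
$$W\ge(V_{n'}-V_{i_1})\sqrt{\varepsilon S_n}\ge\varepsilon^3\sqrt{\mathbb ES_n}.$$

(c) Put $u_i=K_i/\sqrt{S_n}$. By monotonicity, $\max_i|S_i/S_n-i/n|\to0$. Fix $\varepsilon\in(0,1)$ and let $i_0=\lceil\varepsilon n\rceil$. Uniformly in $i,j\in(i_0,n']$,
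$$a_i=u_i^2(1+o_P(1)),\qquad\sum_{i_0<i\le j}a_i=\frac{j-i_0}n+o_P(1).$$
With probability tending to one, all these $a_i$ are at most $\delta_n$.

If $w_j^2<a_j$ for some $j\in(i_0,n']$, take the last such $j$. Then $V_j=j/n$, so $V_j-V_{i_0}\ge(j-i_0)/n$. Whether or not such a $j$ exists, it follows that $\sum_{i_0<i\le n'}(a_i-w_i^2)\to0$. Hence $\sum_{i_0<i\le n'}|w_i^2-u_i^2|\to0$.

These indices carry mass $1-\varepsilon+o_P(1)$ for both $(w_i^2)$ and $(u_i^2)$, and both total masses are at most one. Letting $\varepsilon\to0$, we get
$$\|w-u\|^2:=\sum(w_i-u_i)^2\le\sum|w_i^2-u_i^2|\to0 .$$
Since $\hat W\ge\sqrt{S_n}$ and $N_n=O_P(S_n)$,
$$W\ge\hat W-\sqrt{N_n}\,\|w-u\|=(1-o_P(1))\hat W .$$

Condition (C2) holds, and the array $v$ in (8) satisfies $\|w-v\|\to0$. By Lemma 2, $M(w)-M(v)\to0$. Separating the indices with $K_i>0$ from the others gives, with probability tending to one,
$$\Big|\sum(w_i-v_i)\Psi(X_i,\theta)\Big|\le\omega(h)\sqrt{N_n}\,\|w-v\|+\hat k^{1/2}\omega(\rho_{\hat k})=o_P(1).$$
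The two arrays therefore give values of $G(\theta)$ that are $O_P(1)$ and differ by $o_P(1)$. Apply (5) to each. ∎

**Proof of Theorem 4.** We use an elementary bound on the fluctuations of ergodic averages; see Jones et al. (1998) for results of this kind.

Fix $h$ with $\mathbb EK_1^2>0$. Put $\xi_n=S_n/\mathbb ES_n$ and $F(n,h)=\mathbb E\sqrt{\xi_n}\le1$. For other $h$, put $F=0$. Let $\xi'_\nu$ be the analogue of $\xi_\nu$ for the indices $\nu+1,\dots,2\nu$. Since $\xi_{2\nu}=(\xi_\nu+\xi_\nu')/2$, stationarity gives
$$\Lambda(\nu,h):=F(2\nu,h)-F(\nu,h)\ge\mathbb E\,\frac{(\sqrt{\xi_\nu}-\sqrt{\xi'_\nu})^2}{8\sqrt{\xi_{2\nu}}}\ge0.\tag{9}$$
Also $\mathbb E|\xi_{n+1}-\xi_n|\le2/n$, so $|F(n+1,h)-F(n,h)|\le\sqrt{2/n}$. For every $Q$, it follows that
$$\sum_{\nu\le Q}\frac{\Lambda(\nu,h)}\nu=\sum_{n=2}^{2Q+1}\frac{F(n,h)}n-\sum_{\nu\le Q}\frac{F(\nu,h)}\nu+O(1)\le C,$$
with $C$ absolute.

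Write $\Lambda_n(\alpha)=\Lambda(\lfloor n/2\rfloor,H(n^\alpha))$. For $0<\alpha_1<\alpha_2$, the substitution $s=\alpha\log n$ gives
$$\int_{\alpha_1}^{\alpha_2}\sum_{n\ge2}\frac{\Lambda_n(\alpha)}{n\log n}\,d\alpha\le\int_{\alpha_1\log2}^\infty\frac{\alpha_2^2}{s^2}\sum_{n\ge2}\frac{\Lambda(\lfloor n/2\rfloor,H(e^s))}n\,ds<\infty .$$
The series on the left thus converges for almost every $\alpha$. For such $\alpha$, Kronecker's lemma gives $\sum_{2\le n\le Q}\Lambda_n(\alpha)/n=o(\log Q)$. Hence $\Lambda_n(\alpha)\to0$ along a set of logarithmic density one.

The variables $\xi_\nu$ and $\xi'_\nu$ have mean one and are therefore tight. Along this set, (9) yields $\xi_\nu-\xi'_\nu\to0$ for $\nu=\lfloor n/2\rfloor$. Equivalently, $S_{2\nu}-2S_\nu=o_P(\mathbb ES_n)$. If $\mathbb ES_n\to\infty$ and $\mathbb ES_n=O_P(S_n)$, then $S_n\to\infty$ and (C2) follows. ∎

**Proof of Theorem 5.** The design will visit a small ball until the responses collected there look significant, as in optional stopping (Anscombe, 1954). An odometer, also used by Györfi et al. (1998), makes the construction stationary.

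*Parameters.* Let $\eta=\varepsilon/10$, and let $\mathcal B$ be a Brownian motion. By the law of the iterated logarithm at zero, we can choose $\eta'\in(0,\eta)$ so that
$$\tau=\eta\wedge\inf\{t\ge\eta':\mathcal B_t>c\sqrt t\}$$
satisfies $\mathbb P(\tau<\eta)\ge1-\eta$. Put $\pi=\mathbb E\tau\in(0,1)$.

For a subsequence $n_j$, write $h_j$ for $h_{n_j}$ and set
$$l_j=h_j/n_j,\qquad e_j=l_j+(h_j-l_j)/\pi,\qquad E_j=(l_j,e_j].$$
Let $q_j$ be the power of two with $4q_j\le n_j<8q_j$. Choose the subsequence so that $e_1\le1$, $e_{j+1}<l_j$ and $\lfloor\eta q_j\rfloor\ge\eta'q_j$. Let $g_j^+$ and $g_j^-$ be the increasing affine maps of $E_j$ onto $(l_j,h_j]$ and $(h_j,e_j]$ respectively.

*Construction.* Take independent uniform variables $U_i$ on $(0,1]$, uniform signs $Y_i$, and a Haar-distributed 2-adic integer $\chi$. At level $j$, blocks of length $q_j$ begin at the times $i$ with $\chi+i\equiv0\pmod{q_j}$. Put $L_{ji}=K(g_j^+(U_i)/h_j)$ if $U_i\in E_j$, and $L_{ji}=0$ otherwise.

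Number the times in a block from $1$ to $q_j$. Let $T_j$ be the minimum of $\lfloor\eta q_j\rfloor$ and the first $s\ge\eta'q_j$ at which
$$\sum_{i\le s}L_{ji}Y_i>c\Big(\sum_{i\le s}L_{ji}^2\Big)^{1/2}.\tag{10}$$
Call the first $T_j$ times of the block *open* at level $j$. Whether $i$ is open depends only on $\chi$ and $(U_l,Y_l)_{l<i}$. Define
$$X_i=\begin{cases}g_j^+(U_i)&\text{if }U_i\in E_j\text{ and }i\text{ is open at level }j,\\ g_j^-(U_i)&\text{if }U_i\in E_j\text{ and }i\text{ is not open at level }j,\\ U_i&\text{if }U_i\notin\bigcup_jE_j.\end{cases}$$
The process $(X_i,Y_i)$ is a factor of the product of an ergodic rotation and a Bernoulli shift. It is therefore stationary and ergodic, and (i) holds by construction.

*The stopping times.* Within a block, the $L_{ji}Y_i$ are i.i.d., centred and bounded, and
$$q_j\mathbb EL_{ji}^2\sim\pi^{-1}q_jh_j\int_0^1K^2\to\infty .$$
By the invariance principle for triangular arrays, their normalized partial sums converge in law to $\mathcal B$. The normalized partial sums of $L_{ji}^2$ converge uniformly to $t$. Almost surely, $\mathcal B$ exceeds the boundary $c\sqrt t$ immediately after first reaching it on $[\eta',\infty)$. The continuous mapping theorem thus gives $T_j/q_j\xrightarrow{\mathcal D}\tau$.

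It follows that (10) holds at $s=T_j$ with probability at least $1-\eta-o(1)$. It also follows that a given time is open at level $j$ with probability $\pi_j=\mathbb ET_j/q_j\to\pi$.

*Proof of (ii).* Given $\chi$ and $(U_l,Y_l)_{l<i}$, the density of $X_i$ takes only the values $0$, $1$, $1/\pi$ and $1/(1-\pi)$. The event $\{X_i\le e_j\}$ has conditional probability $e_j>0$, and $e_j\to0$. These properties pass to conditioning on $\mathfrak F_{i-1}$.

The marginal density is $\pi_j/\pi$ on $(l_j,h_j]$, $(1-\pi_j)/(1-\pi)$ on $(h_j,e_j]$, and $1$ elsewhere. It tends to one at zero, so $\phi(r)\sim r$.

*Proof of (iii).* Let $n=n_j$. With probability at least $1-h_j$, no $U_i$ in the sample is at most $l_j$. In that case $K_i=L_{ji}\mathbb 1\{i\text{ is open at level }j\}$ for all $1\le i\le n$.

With probability at least $1-2\eta$, neither time $1$ nor time $n$ is among the first $\lfloor\eta q_j\rfloor$ times of its block. The sample then meets only complete open periods, at least one and at most eight. Conditioning on $\chi$, the probability that (10) fails at $s=T_j$ in some block beginning in the sample is at most $8\eta+o(1)$.

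Outside these exceptional events, add (10) over the open periods. Subadditivity of the square root gives $\sum K_iY_i>c\sqrt{S_n}$, that is, $\hat W\hat\theta>c$. This has probability at least $1-10\eta-o(1)$.

Finally, for large $j$, the first $\lfloor n/3\rfloor$ times contain the first $\lfloor\eta'q_j\rfloor$ times of a block determined by $\chi$. These times are all open, so $K_i\ge L_{ji}$ there. The law of large numbers gives $nh_n=O_P(S_{\lfloor n/3\rfloor})$. ∎

**Proof of Proposition 1.** For martingale differences $\xi_i$ and $1\le r\le2$, we have $\mathbb E|\sum\xi_i|^r\le2\sum\mathbb E|\xi_i|^r$ (von Bahr and Esseen, 1965). With $r=p/2$, this gives
$$\mathbb E\Big|\sum w_i^2\big(\psi^2(Y_i,\theta)-\lambda(X_i)\big)\Big|^{p/2}\le Cr_n^{p-2}.$$
Hence $\sum w_i^2\psi^2(Y_i,\theta)\to\lambda(x)$.

Choose $s_n\to0$ with $\mathbb P(|\tilde\theta-\theta|\le s_n)\to1$. On this event,
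$$\sum w_i^2\big(\psi(Y_i,\tilde\theta)-\psi(Y_i,\theta)\big)^2\le\sum w_i^2\big(\Delta_i(s_n)^2+\Delta_i(-s_n)^2\big).$$
By (7), the expectation of the right side tends to zero. Thus $\hat\lambda\to\lambda(x)$.

Since $G(\theta)=M+o_P(1)$, Lemma 2 gives the coverage. The endpoints of $\mathcal I_n$ are zeros of $G\mp z_\zeta\hat\lambda^{1/2}$, so (5) gives the length. ∎

**Proof of Proposition 2.** Here $W|\tilde\theta-f(x)|\le|M|+\Omega$, with $\omega(r)=r$. The right side is $O_P(1)$, and none of $W$, $M$ and $\Omega$ depends on $f$. Since $\mathbb P(\hat k\ge k^*)>1-\varepsilon$, Theorem 2(a) gives the upper bound.

For the lower bound, put $k=2k^*$. Compare $f_0=0$ with $f_1=(\rho_k-d(x,\cdot))_+$. With probability at least $\varepsilon$, fewer than $k$ of the $m$ covariates satisfy $D_i<\rho_k$. Given such a design, the two Gaussian mean vectors are at distance at most $\sqrt k\rho_k\le1$. The two conditional laws are then at total variation distance less than $1/2$. Therefore
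$$\sum_{j=0}^1\mathbb P_{f_j}\big(|T-f_j(x)|\ge\rho_k/2\big)\ge\varepsilon/2 .$$
Finally, $k\le2m\le n$ for large $n$, so $\rho_k/2\ge1/(3\ell_n\sqrt{k^*})$. ∎
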